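# The Largest Parallel Speedup of Random Restart Methods

Claude

*Autonomous unpublished manuscript*

Keywords: Multistart Methods, Parallelization, Superlinear Speedup, Convex Order.

AMS Subject Classification: 65K10, 60E15.

## Abstract

A strict descent algorithm on a finite set is restarted from uniformly chosen points until it reaches a global minimizer. We ask how much faster, in expected number of steps, $m$ independent processors can be than one. The speedup is bounded in terms of $m$ and the width $w$ of the goal bin, whatever the size of the problem. For deterministic descent we determine its supremum exactly, as an optimization in one variable. For deterministic and for Markovian randomized descent, the supremum is asymptotic to $z^{(m-1)/(m+1)}/(1-z^{-1/(m+1)})$ as $z=(m-1)w/2\to\infty$. In the multi-step model of Hu, Shonkwiler and Spruill with one goal basin, it is $(1+o(1))m^2/(2\ln m)$.

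## 1. Introduction

This paper concerns the limits of superlinear speedup in multistart optimization. Hu, Shonkwiler and Spruill (1994) studied $m$ independent processors, each restarting a local algorithm from uniformly chosen points. In their multi-step model every basin is a path. They found that the speedup in the time to *enter the goal bin* is approximately exponential in $m$, for moderate $m$. For the speedup in the time to *reach the goal*, they noted that the expected serial time is an upper bound. That bound grows with the problem. It leaves open how large the speedup can be when $m$ is given and the function is free.

We answer this question. The relevant parameter is the width $w$, which is the least number such that, for every $j$, at most $wj$ starting points lead to the goal within $j$ steps. There are four findings. First, among deterministic descents of width at most $w$, the supremum of the speedup is approached with just two basins: a goal basin of full width and one long path. This gives an exact formula. Second, the supremum has a single asymptotic form as $mw\to\infty$. For the multi-step model with one goal basin it is asymptotic to $m^2/(2\ln m)$. Third, random Markovian choices of downhill step do not change this asymptotic form. Fourth, for nearest neighbor descent on a grid with a unique global minimizer, the speedup of a fixed number of processors is bounded in dimension one and unbounded in every higher dimension, at a rate we determine up to constants.

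The closest earlier work is that of Hu et al. and of Shonkwiler and Van Vleck (1994), who estimate the speedup of a given problem from Perron–Frobenius data. Truchet, Richoux and Codognet (2012) and Yonezawa (2019) compute speedups from assumed or fitted running time distributions. Luby, Sinclair and Zuckerman (1993) determine when a run should be cut off, and Shylo, Middelkoop and Pardalos (2011) relate superlinear speedup to such cutoffs. Mostovyi, Prokopyev and Shylo (2013) solve a different extremal problem, comparing mixed and unmixed portfolios of restart algorithms.

For arbitrary running time distributions the speedup of even two processors is unbounded, because the mean may be due to very rare, very long runs. Descent restricts this possibility, since every point on a long run is itself a possible starting point. We know of no earlier speedup bound based on this fact. Convex comparison of geometric sums through their jump measures goes back at least to Harrison (1977), and the first step of our proof of Theorem 2.1 follows that idea.

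We now fix terminology. Let $D$ have $N$ points and let $f:D\to\mathbb R$. At a point $x$, a *descent rule* either stops or moves to a point $y$ with $f(y)<f(x)$. The choice may be random, with a law depending only on $x$. We call $D$, $f$ and the rule a *landscape*, and call it *deterministic* if the rule is.

A *run* starts at a uniform point and follows the rule until it stops. Its length $Z\ge1$ is the number of points visited. It *succeeds* if it stops at a global minimizer. Let $X$ be the total length of independent runs up to and including the first success. For any random variable, a subscript $m$ denotes the minimum of $m$ independent copies, where $m\ge2$ throughout. The speedup to the goal is

$$SG=\frac{\mathbb E[X]}{\mathbb E[X_m]}.$$

The *width* of a landscape is

$$\max_{j\ge1}\ \frac Nj\,\mathbb P[\text{the run succeeds and }Z\le j].$$

It lies between $1$ and $N$. It equals $1$ in the multi-step model with one goal basin. For real $w\ge1$, let $\sigma(m,w)$ be the supremum of $SG$ over deterministic landscapes of width at most $w$, of all sizes. Let $\sigma^r(m,w)$ be the supremum when random rules are also allowed.

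All proofs are collected in the appendix.

## 2. The Extremal Deterministic Landscapes

Consider a large landscape in which a fraction $q\in(0,1)$ of the points form one path to a false minimum. The rest form a goal basin with $w$ points at each depth. Put

$$\theta=1-q,\qquad \ell=\theta/w.$$

With time measured in units of $N$, the hitting time tends to

$$X^q=T^q+\ell U.$$

Here $U$ is uniform on $[0,1]$. Independently, $T^q$ is a sum of independent uniform variables on $[0,q]$, their number being $j\ge0$ with probability $\theta q^j$. Hence

$$\mathbb E[X^q]=\frac{q^2}{2\theta}+\frac{\ell}{2}.\tag{2.1}$$

The distribution function $F$ of $T^q$ satisfies

$$F(t)=\theta+\int_0^qF(t-y)\,dy,\qquad t\ge0.\tag{2.2}$$

Thus $T^q$ is the stationary waiting time of an M/D/1 queue with arrival rate $1$ and service time $q$, and $F$ is given by Erlang's formula

$$F(t)=\theta\sum_{0\le k\le t/q}\frac{(kq-t)^k}{k!}\,e^{t-kq}.$$

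For integrable random variables, write $W\le_{cx}W'$ if $\mathbb E[\phi(W)]\le\mathbb E[\phi(W')]$ for all convex Lipschitz $\phi$. This forces equal means. It also gives $\mathbb E[W_m]\ge\mathbb E[W'_m]$, since a minimum is concave in each argument.

**Theorem 2.1.** *Let $w\ge1$.*

(i) *For every deterministic landscape of width at most $w$ there are $q\in(0,1)$, $N'>0$ and $c>0$ such that $X\le_{cx}c+N'X^q$.*

(ii) *For every $m\ge2$,*

$$\sigma(m,w)=\sup_{0<q<1}\frac{\mathbb E[X^q]}{\mathbb E[X^q_m]}.$$

*The supremum is approached by landscapes with a unique global minimizer and one other basin, which is a path. For $w=1$ these belong to the multi-step model.*

The comparison in (i) does not depend on $m$. A single value of $q$ therefore bounds the whole speedup curve of a given landscape.

For two processors the ratio can be evaluated in closed form on the range where its maximum lies.

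**Theorem 2.2.** *For $w\ge1$ and $\kappa=1+1/w$,*

$$\sigma(2,w)=\max_{0\le\theta\le1/\kappa}\ \frac{6(1-2\theta+\kappa\theta^2)}{3-8\theta+6\kappa\theta^2-\kappa^2\theta^4}.\tag{2.3}$$

## 3. Rate of Growth and Randomized Descent

In this section the rule may be random. One starting point can then lead to either success or failure, so there is no partition into basins. The path nevertheless remains extremal for a smaller class of test functions.

**Lemma 3.1.** *In any landscape let $\tilde Z=Z-V$, where $V$ is independent of the run and uniform on $[0,1]$. Put $L=(2N\mathbb E[\tilde Z])^{1/2}$. If $\omega:[0,\infty)\to[0,\infty)$ is continuous, convex and nonincreasing, and $g(y)=\int_0^y\omega$, then*

$$N\,\mathbb E[g(\tilde Z)]\ge\int_0^Lg(y)\,dy.$$

Equality holds when $D$ is a single deterministic path. The lemma leads to the following result.

**Theorem 3.2.** *The quantities $\sigma(m,w)\le\sigma^r(m,w)$ are finite. Put $z=(m-1)w/2$ and, for $z>1$,*

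$$\Lambda(m,w)=\frac{z^{(m-1)/(m+1)}}{1-z^{-1/(m+1)}}.$$

*Then $\sigma/\Lambda\to1$ and $\sigma^r/\Lambda\to1$ as $z\to\infty$, uniformly over integers $m\ge2$ and reals $w\ge1$. In particular, both $\sigma$ and $\sigma^r$ are asymptotic to*

$$\frac{wm^2}{2\ln m}\quad(w\text{ fixed},\ m\to\infty),\qquad\qquad\Big(\frac{(m-1)w}{2}\Big)^{\frac{m-1}{m+1}}\quad(m\text{ fixed},\ w\to\infty).$$

The proof shows that $q=z^{-1/(m+1)}$ is asymptotically optimal. We do not determine whether $\sigma^r=\sigma$ for finite $m$ and $w$.

**Example 3.1.** In the multi-step model with one goal basin, no choice of the number or sizes of the basins gives a speedup above $(1+o(1))m^2/(2\ln m)$. This is attained asymptotically by two long basins, the goal basin holding a fraction about $(\ln m)/m$ of the points.

**Example 3.2.** Strict descent cannot be dropped. Let $D$ have two points, and let the algorithm remain at the worse one for a geometric time of mean $\tau$ before stopping. The width is $1$. As $\tau\to\infty$, $X/\tau$ tends to a variable with tail $\frac12e^{-t/2}$, and $SG\to m2^{m-1}$.

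## 4. The Effect of Dimension

The geometry of the domain limits the width. By a *grid landscape* we mean one in which $D=\{1,\dots,K\}^d$, the global minimizer is unique, and every move is to a nearest neighbor.

**Theorem 4.1.**

(i) *For $d=1$, the supremum of $SG$ over deterministic grid landscapes of all sizes is $\sigma(m,2)$. It is asymptotic to $m^2/\ln m$ as $m\to\infty$.*

(ii) *For fixed $d\ge2$ and $m\ge2$, the supremum of $SG$ over grid landscapes of side $K$ is of exact order $K^{(d-1)(m-1)/(m+1)}$ as $K\to\infty$.*

(iii) *For fixed $m\ge2$, the supremum of $SG$ over all landscapes with $N$ points is of exact order $N^{(m-1)/(m+1)}$ as $N\to\infty$.*

*Parts* (ii) *and* (iii) *hold whether or not random rules are allowed.*

## 5. Numerical Values

Table 1 lists rounded values of (2.3), the maximizing size $\theta$ of the goal bin, and the approximation of Theorem 3.2.

| $w$ | 1 | 2 | 10 | 100 | 1000 |
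|---|---|---|---|---|---|
| $\sigma(2,w)$ | 2.18 | 2.31 | 2.88 | 4.76 | 8.97 |
| maximizing $\theta$ | 0.20 | 0.30 | 0.53 | 0.76 | 0.88 |
| $\Lambda(2,w)$ | – | – | 4.12 | 5.06 | 9.08 |

Table 1

In the multi-step model with one goal basin, two processors can therefore beat linear speedup, but by less than nine percent.

## 6. Appendix of Proofs

Let $\alpha$ and $\beta\ne0$ be finite measures with bounded support in $[0,\infty)$, of masses $|\alpha|$ and $|\beta|$. Draw independently from the mixture $(\alpha+\beta)/(|\alpha|+|\beta|)$, and add the draws up to and including the first one from $\beta$. Call the law of this sum $H(\alpha,\beta)$. Its mean is $\int y\,d(\alpha+\beta)/|\beta|$, and it is fixed by the map on laws

$$\mathcal T\pi=\frac{\beta+\alpha*\pi}{|\alpha|+|\beta|}.$$

We identify variables with their laws. We write $\delta_y$ for a point mass and $\lambda_L$ for Lebesgue measure on $[0,L]$.

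**Lemma 6.1.** *If $W$ is integrable and $\mathcal TW\le_{cx}W$, then $H(\alpha,\beta)\le_{cx}W$.*

*Proof.* Mixtures and convolutions preserve $\le_{cx}$, so $\mathcal T^kW\le_{cx}W$ for all $k$. One can couple $\mathcal T^kW$ with $H(\alpha,\beta)$ so that they agree unless the first $k$ draws all come from $\alpha$. The mean absolute difference is then at most a constant times $(|\alpha|/(|\alpha|+|\beta|))^k$. Let $k\to\infty$. $\square$

We also use the cut criterion of Karlin and Novikoff (1963). It states that $W\le_{cx}W'$ if the means are equal and, for some $t_0$, the difference $\mathbb P[W\le t]-\mathbb P[W'\le t]$ is nonpositive for $t<t_0$ and nonnegative for $t>t_0$.

### Proof of Theorem 2.1

Let $a_k$ count the starting points of failing runs of length $k$, and $b_j$ those of successful runs of length $j$. Put $n=\sum b_j$. Let $k_0$ and $j_0$ be the largest lengths of each kind, with $k_0=0$ if no run fails. A terminal segment of a run is again a run, so

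$$a_k\ge1\quad(1\le k\le k_0),\qquad b_j\ge1\quad(1\le j\le j_0).$$

Write $X=T+Y$, where $T$ is the time spent on failures and $Y$ is the length of the successful run. These are independent.

*Step 1: merging the non-goal basins.* Put $\varepsilon=1/(8n)$ and $L=(2\sum ka_k+\frac14)^{1/2}$, and let $T'$ have law $H(\lambda_L,n\delta_0)$. We claim that $T+\varepsilon\le_{cx}T'$.

For convex Lipschitz $\phi$ put $\psi(y)=\mathbb E[\phi(y+T')-\phi(T')]$. This function is convex and vanishes at $0$. The fixed point equation for $T'$ gives $n(\mathbb E[\phi(T')]-\phi(0))=\int_0^L\psi$. Since $T+\varepsilon$ has law $H(\sum a_k\delta_k,n\delta_\varepsilon)$, Lemma 6.1 reduces the claim to

$$n(\phi(\varepsilon)-\phi(0))+\sum_ka_k\psi(k)\le\int_0^L\psi.\tag{6.1}$$

Convexity and $T'\ge0$ give

$$n(\phi(\varepsilon)-\phi(0))\le\tfrac12\big(\phi(\tfrac14)-\phi(0)\big)\le\tfrac12\psi(\tfrac14)\le\int_0^{1/2}\psi,$$

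$$\sum_{k=1}^{k_0}\psi(k)\le\int_{1/2}^{y_0}\psi,\qquad\text{where }y_0=k_0+\tfrac12.$$

Also $\psi(y)/y$ is nondecreasing and $\sum_{k\le k_0}(a_k-1)k=(L^2-y_0^2)/2$. Therefore

$$\sum_{k=1}^{k_0}(a_k-1)\psi(k)\le\frac{\psi(y_0)}{y_0}\cdot\frac{L^2-y_0^2}{2}\le\int_{y_0}^L\psi.$$

Adding the three inequalities proves (6.1).

*Step 2: smoothing the last run.* Let $V$ be an independent uniform variable on $[0,1]$. Then $Y-\frac12\le_{cx}Y-V$, and $Y-V$ has density $b(t)/n$, where $b(t)=b_{\lceil t\rceil}$. With $c=\frac12-\varepsilon>0$ we obtain

$$X-c\le_{cx}X',\qquad\text{where }X'\text{ has law }H(\lambda_L,\,b(t)\,dt).$$

The width condition gives $\int_0^tb\le wt$ at integers $t$, and hence at all $t\ge0$ by linear interpolation. In particular

$$\mathbb E[X']\ge\frac{L^2}{2n}+\frac n{2w}.\tag{6.2}$$

*Step 3: reshaping the goal bin.* Put $N'=n+L$. For $L'\in[L,N')$ let $\ell'=(N'-L')/w$, and let $X^*$ have law $H(\lambda_{L'},w\lambda_{\ell'})$. This is the law of $N'X^q$ with $q=L'/N'$.

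Its mean is continuous in $L'$. It equals the right side of (6.2) at $L'=L$, and tends to infinity as $L'\to N'$. Choose $L'$ so that $\mathbb E[X^*]=\mathbb E[X']$. Note that $\ell'\le n/w\le j_0$.

Let $\mathcal T$ be the map belonging to $X'$. Then $\mathcal TX^*$ and $X^*$ have equal means. Put

$$\Delta(t)=N'\big(\mathbb P[\mathcal TX^*\le t]-\mathbb P[X^*\le t]\big).$$

By the fixed point equation for $X^*$, for almost every $t>0$,

$$\Delta'(t)=b(t)-w\mathbf 1_{[0,\ell']}(t)-\mathbb P[t-L'\le X^*\le t-L].$$

On $[0,\ell']$ we have $\Delta(t)\le\int_0^tb-wt\le0$. On $[\ell',j_0]$ the function $\Delta$ is nondecreasing, because $b\ge1$ there. On $[j_0,\infty)$ it is nonincreasing with limit $0$, hence nonnegative. The cut criterion gives $\mathcal TX^*\le_{cx}X^*$, and Lemma 6.1 gives $X'\le_{cx}X^*$. This proves (i).

For (ii), part (i) and $\mathbb E[X^q]\ge\mathbb E[X^q_m]$ give

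$$SG\le\frac{c+N'\mathbb E[X^q]}{c+N'\mathbb E[X^q_m]}\le\frac{\mathbb E[X^q]}{\mathbb E[X^q_m]}.$$

Conversely, fix $q$. Take a path of $\lfloor qN\rfloor$ points, on which $f$ takes the values $2,3,\dots$. Arrange the other $n$ points in levels so that the first $j$ levels contain $\min\{n,1+\lfloor w(j-1)\rfloor\}$ points. Put $f=j$ on level $j$, and let each point of level $j+1$ move to a point of level $j$. The width is at most $w$.

As $N\to\infty$, $X/N$ tends in law to $X^q$. It is bounded by the geometric number of runs, so it is uniformly integrable. Hence $SG\to\mathbb E[X^q]/\mathbb E[X^q_m]$. $\square$

### Proof of Theorem 2.2

Let $A$ be the difference of two independent copies of $T^q$, with distribution function $G$. It is symmetric, and its only atom has mass $\theta^2$ at $0$. We solve a delay equation for $G$ by reflection, a device used for covariances by Küchler and Mensch (1992).

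Since $G(s)=\mathbb E[F(s+T^q)]$, equation (2.2) gives, for almost every $s>0$,

$$G'(s)=G(s)-G(s-q).\tag{6.3}$$

On $(0,q)$ this reads $G'(s)=G(s)+G(q-s)-1$. Thus $G'(s)=G'(q-s)$, and differentiating gives $G''=0$. Substituting a linear function with $G(0)=(1+\theta^2)/2$ yields

$$G(s)=\tfrac12(1+\theta^2)+\theta s,\qquad0\le s\le q.$$

Write the right side of (6.3) as $(1-G(s-q))-(1-G(s))$, multiply by $s$, and integrate over $(0,\infty)$. The result is

$$\mathbb E[A_+]=q\,\mathbb E[A_+]+\int_0^q(q-s)G(s)\,ds.$$

Therefore

$$\tfrac12\mathbb E|A|=\frac{(1+\theta^2)q^2}{4\theta}+\frac{q^3}6.$$

By symmetry, for $|x|\le q$,

$$\mathbb E|A+x|-\mathbb E|A|=\int_0^{|x|}\mathbb P[|A|\le y]\,dy=\theta^2|x|+\theta x^2.\tag{6.4}$$

Suppose $\theta\le1/\kappa$, which is equivalent to $\ell\le q$. Apply (6.4) with $x=\ell(U-U')$, where $U,U'$ are independent uniforms, so that $\mathbb E|x|=\ell/3$ and $\mathbb E[x^2]=\ell^2/6$. Since $\mathbb E[X_2^q]=\mathbb E[X^q]-\frac12\mathbb E|A+x|$, we find

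$$12\theta\,\mathbb E[X^q_2]=3-8\theta+6\kappa\theta^2-\kappa^2\theta^4.\tag{6.5}$$

By (2.1), $12\theta\,\mathbb E[X^q]=6(1-2\theta+\kappa\theta^2)$. This gives the ratio in (2.3), which tends to $2$ as $\theta\to0$.

Now suppose $\theta>1/\kappa$, so that $\theta>\frac12$. For $s>q$, (6.3) gives $G'(s)\le1-G(0)\le\theta$. Hence the last expression in (6.4) is an upper bound for every $x$, and (6.5) holds with $\ge$. It follows that

$$12\,\mathbb E[X^q_2]-6\,\mathbb E[X^q]\ge3\kappa\theta-2-\kappa^2\theta^3.$$

The right side is concave in $\theta$. It equals $1-1/\kappa\ge0$ at $\theta=1/\kappa$, and $(\kappa-1)(2-\kappa)\ge0$ at $\theta=1$. So the ratio is at most $2$ on this range, which may be discarded. $\square$

### Proof of Lemma 3.1

Number the points $1,\dots,N$ in nondecreasing order of $f$. Let $Q_x$ be the number of moves in a run from $x$, and put $h_x=\mathbb E[Q_x]$. Set $L_0=0$ and, for $0\le s\le1$,

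$$L_x(s)=(L_{x-1}^2+2h_xs+s^2)^{1/2},\qquad L_x=L_x(1).$$

Then $L_N^2=\sum(2h_x+1)=L^2$. The function $\gamma(y)=g(y)/y=\int_0^1\omega(yt)\,dt$ is convex and nonincreasing. We prove by induction on $x$, for all admissible $\omega$ and all $s\in(0,1]$, that

$$h_x+s\le L_x(s),\qquad\mathbb E[g(s+Q_x)]\ge(h_x+s)\,\gamma(L_x(s)).\tag{6.6}$$

For $x=1$ we have $Q_1=0$, and both are equalities. For $x>1$ write $h=h_x$ and $l=L_{x-1}$. The law of $Q_x$ is a mixture of $\delta_0$ and the laws of $1+Q_y$ with $y<x$. Hence $h\le l$, which gives the first inequality.

Apply the induction hypothesis to the admissible function $\omega(s+\cdot)$, and use $L_y\le l$. For $y<x$ this gives

$$\mathbb E[g(s+1+Q_y)]-g(s)\ge(h_y+1)\,\frac{g(s+l)-g(s)}{l}.$$

Averaging over the mixture, we get $\mathbb E[g(s+Q_x)]\ge\mathbb E[g(\xi)]$, where $\xi$ equals $s+l$ with probability $h/l$ and equals $s$ otherwise. Now $\mathbb E[\xi]=h+s$, and the Cauchy–Schwarz inequality gives

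$$\mathbb E[\xi^2]=(s^2+2hs)+hl\le(s^2+2hs+h^2)^{1/2}(s^2+2hs+l^2)^{1/2}=(h+s)L_x(s).$$

By Jensen's inequality for the size-biased law of $\xi$,

$$\mathbb E[g(\xi)]=\mathbb E[\xi\gamma(\xi)]\ge\mathbb E[\xi]\,\gamma\Big(\frac{\mathbb E[\xi^2]}{\mathbb E[\xi]}\Big)\ge(h+s)\,\gamma(L_x(s)).$$

This proves (6.6). Finally, the substitution $y=L_x(s)$ has $y\,dy=(h_x+s)\,ds$, so

$$N\mathbb E[g(\tilde Z)]=\sum_x\int_0^1\mathbb E[g(s+Q_x)]\,ds\ge\sum_x\int_{L_{x-1}}^{L_x}g(y)\,dy.\qquad\square$$

### Proof of Theorem 3.2

Put $\rho=z^{-1/(m+1)}$, so that

$$\Lambda=\frac{z\rho^2}{1-\rho}=\frac{\rho^{1-m}}{1-\rho}.$$

By passing to subsequences, it suffices to treat two cases: (a) $m\to\infty$ with $w$ arbitrary, and (b) $m$ fixed with $w\to\infty$. We have

$$\tfrac12\min\Big\{1,\frac{\ln z}{m+1}\Big\}\le1-\rho\le\frac{\ln z}{m+1}.$$

Hence $\mu:=m(1-\rho)\to\infty$ in case (a), while $\rho\to0$ in case (b). In both cases $\rho^m\to0$ and $\Lambda/m\ge z^{1/3}/\ln z\to\infty$.

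*The lower bound for $\sigma$.* For $t\le\ell$ we have $\mathbb P[X^q\le t]\ge\theta t/\ell=wt$. For $t>\ell$ we have $\mathbb P[X^q>t]\le\mathbb P[T^q>t-\ell]$. Equation (2.2) gives $\mathbb P[T^q>t]\le q-\theta t$ on $[0,q]$, and $\mathbb P[T^q>t+q]\le q\,\mathbb P[T^q>t]$ for $t\ge0$. Integrating the $m$th power of the tail,

$$\mathbb E[X^q_m]\le\frac1{w(m+1)}+\frac{q^{m+1}}{\theta(m+1)(1-q^m)}.$$

At $q=\rho$ the right side is

$$\frac1{2z(m+1)}\Big(m-1+\frac2{(1-\rho)(1-\rho^m)}\Big),$$

which equals $(1+o(1))/(2z)$ in both cases. Since $\mathbb E[X^\rho]\ge\rho^2/(2(1-\rho))$, Theorem 2.1 gives $\sigma\ge(1-o(1))\Lambda$.

*Normalization for the upper bound.* Take any landscape of width at most $w$. Let $p$ be the success probability of a run, and $J$ the number of runs used. Shorten each run by an independent uniform variable as in Lemma 3.1, and call the resulting total $\tilde X$. Then $\mathbb E[X]=\mathbb E[\tilde X]+1/(2p)$. Also $X\ge\tilde X$, $X\ge J$ and $\mathbb E[J_m]\ge1/(mp)$. Therefore

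$$SG\le R+\frac m2,\qquad\text{where }R=\frac{\mathbb E[\tilde X]}{\mathbb E[\tilde X_m]}.$$

Since $m=o(\Lambda)$, it remains to bound $R$.

With $L$ as in Lemma 3.1, put $W=\tilde X/L$ and $S(t)=\mathbb P[W>t]$. Let $\nu$ be $N/L$ times the law of $\tilde Z/L$. Let $\nu_s$ be its part corresponding to successful runs, of mass $u=Np/L$. Wald's identity, the width condition and Lemma 3.1 give, respectively,

$$\mathbb E[W]=\frac1{2u},\qquad\nu_s[0,t]\le wt,\qquad\int g\,d\nu\ge\int_0^1g,\tag{6.7}$$

the last for every $g$ admitted in the lemma.

*A bound valid for all $m$ and $w$.* For $\zeta>0$ put

$$B(\zeta)=\int e^{-\zeta y}d\nu_s,\qquad\Psi(\zeta)=\int(1-e^{-\zeta y})\,d\nu.$$

By (6.7) and the inequality $\tanh(\zeta/2)\le\zeta/2$,

$$B(\zeta)\le\min\{u,w/\zeta\},\qquad\Psi(\zeta)\ge1-\frac{1-e^{-\zeta}}\zeta\ge\frac\zeta{2+\zeta}.$$

The sum $B+\Psi=u+\int(1-e^{-\zeta y})\,d(\nu-\nu_s)$ is nondecreasing in $\zeta$. Conditioning on the first run gives $\mathbb E[e^{-\zeta W}]=B/(B+\Psi)$, that is, $\zeta\int e^{-\zeta t}S(t)\,dt=\Psi/(B+\Psi)$. Hölder's inequality now yields

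$$\mathbb E[W_m]=\int S^m\ge\frac1\zeta\Big(\frac m{m-1}\Big)^{m-1}\Big(\frac{\Psi}{B+\Psi}\Big)^m.\tag{6.8}$$

Put $c_m=(1+1/m)^m(1-1/m)^{m-1}$, so that $c_m<2$ and $c_m\to1$. For $v>0$ let $\zeta_v=2mv/(1+v)$. There are two possibilities.

Suppose first that $B(\zeta_v)\le v$. Then at $\zeta_v$ we have $(B+\Psi)/\Psi\le(1+v)(1+1/m)$, and (6.8) gives $R\le c_mm(v/u)(1+v)^{m-1}$. The choice $v=u$ always qualifies, so

$$R\le2m(1+u)^{m-1}.\tag{6.9}$$

Using the former bound if $u\ge v$ and (6.9) if $u<v$, we get $R\le2m(1+v)^{m-1}$.

Suppose instead that $B(\zeta_v)>v$. Then $u>v$ and $v\zeta_v<w$. Also $\zeta_v^2<2mv\zeta_v<2mw\le(mw)^2$. Put $\eta=v+\zeta_v/(2+\zeta_v)$. These inequalities show that $\zeta:=w(m+1)/\eta$ exceeds $\zeta_v$. Hence $B(\zeta)+\Psi(\zeta)\ge\eta$, while $B(\zeta)\le\eta/(m+1)$. By (6.8),

$$R\le\frac{c_m(m+1)w}{2v\eta}.$$

Set $q=1/(1+v)$ and use $\eta\ge(1+v)\zeta_v/(2+\zeta_v)$. We conclude that for every $q\in(0,1)$,

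$$R\le\max\Big\{2mq^{1-m},\ \frac{c_m(m+1)w}2\cdot\frac{q^2}{1-q}\Big(1+\frac1{m(1-q)}\Big)\Big\}.\tag{6.10}$$

In particular $\sigma^r$ is finite.

*The upper bound in case* (a). Take $q=\rho(2\mu)^{1/(m-1)}$. The first entry of (6.10) is then exactly $\Lambda$. Since $\mu\le m$ and $\mu\to\infty$,

$$(2\mu)^{1/(m-1)}=1+O\Big(\frac{\ln\mu}m\Big)=1+o(1-\rho).$$

Thus $q<1$ eventually, $q\sim\rho$ and $1-q\sim1-\rho$. The second entry is therefore $(1+o(1))\Lambda$.

*The upper bound in case* (b). We may restrict attention to a sequence of landscapes with $R\ge\Lambda$. By (6.9), $u\to\infty$. Put $\tau=u/w$. Since $W$ is at least the length of its last run, (6.7) gives $S(t)\ge1-t/\tau$. Hence

$$\int_0^\tau S^m\ge\frac{u}{w(m+1)}.\tag{6.11}$$

It follows that $R\le(m+1)w/(2u^2)$. As $R\to\infty$, this forces $\tau=o(1/u)$.

Take $\omega(t)=(1-t)_+^{m-1}$. It is admissible, has Lipschitz constant $m-1$, and gives $\int_0^1g=1/(m+1)$. Let $Y_1,\dots,Y_J$ be the successive run lengths making up $W$. The Lipschitz bound gives

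$$g(W)\ge\sum_{i\le J}g(Y_i)-(m-1)\sum_{i<j\le J}Y_iY_j.$$

The first sum has mean $u^{-1}\int g\,d\nu$. The second has mean at most $(\mathbb E[W])^2$, because the time remaining after any failure is a fresh copy of $W$. Since $\mathbb E[g(W)]=\int\omega S$, we obtain from (6.7)

$$\int_\tau^\infty\omega S\ge\frac1{u(m+1)}-\frac{m-1}{4u^2}-\tau=\frac{1-o(1)}{u(m+1)}.$$

Now $\int\omega^{m/(m-1)}=1/(m+1)$, so Hölder's inequality gives $\int_\tau^\infty S^m\ge(1-o(1))u^{-m}/(m+1)$. Add (6.11) and apply the weighted arithmetic–geometric mean inequality:

$$\frac1R=2u\int S^m\ge(1-o(1))\,\frac{(m-1)u^2/z+2u^{1-m}}{m+1}\ge(1-o(1))\,z^{-\frac{m-1}{m+1}}.$$

Thus $R\le(1+o(1))\Lambda$.

For the two special cases in the theorem, note that if $w$ is fixed then $\rho\to1$ and $1-\rho\sim(\ln m)/m$, while if $m$ is fixed then $\rho\to0$. $\square$

### Proof of Theorem 4.1

On a grid, a run that succeeds within $j$ steps starts within distance $j-1$ of the minimizer. There are at most $\min\{2j,K\}^d\le2jK^{d-1}$ such points, so the width is at most $2K^{d-1}$. In any landscape it is at most $N$. The upper bounds follow from the definition of $\sigma$ and Theorem 3.2.

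For (i), the landscapes constructed for Theorem 2.1(ii) with $w=2$ can be chosen to consist of two paths meeting at the minimizer and a third path. They can be laid along a line, so $\sigma(m,2)$ is approached.

For (ii) and (iii), suppose that $L\le N/2$ points form a failing path, and that every other start succeeds within $h$ steps. The least number of failures among $m$ processors has mean at most $2(L/N)^m$. Hence

$$\mathbb E[X]\ge\frac{L^2}{2N},\qquad\mathbb E[X_m]\le h+2L(L/N)^m.$$

If $L$ is of order $(hN^m)^{1/(m+1)}$, then $SG$ is at least of order $(N/h)^{(m-1)/(m+1)}$.

For (iii), take $h=2$, sending every other point off the path directly to the minimizer.

For (ii), take $h=dK$ and $L=r^d$, where $r=\lfloor(hN^m)^{1/(d(m+1))}\rfloor=o(K)$. Let the failing path be a Hamiltonian path of $\{1,\dots,r\}^d$, along which $f$ decreases through values in $(0,1)$. Elsewhere let $f$ be the lattice distance to $(K,\dots,K)$, and let the rule increase the first coordinate that is less than $K$. Such a run never enters the small cube, and it succeeds within $dK$ steps. Since $N/h=K^{d-1}/d$, the lower bound follows. $\square$

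## References

[1] J. M. Harrison, *Some Stochastic Bounds for Dams and Queues*, Math. of Operations Research, 2 (1977), pp. 54–63.

[2] X. Hu, R. Shonkwiler and M. C. Spruill, *Random Restarts in Global Optimization*, School of Mathematics, Georgia Institute of Technology (1994).

[3] S. Karlin and A. Novikoff, *Generalized Convex Inequalities*, Pacific J. Math., 13 (1963), pp. 1251–1279.

[4] U. Küchler and B. Mensch, *Langevin's Stochastic Differential Equation Extended by a Time-Delayed Term*, Stochastics and Stochastics Reports, 40 (1992), pp. 23–42.

[5] M. Luby, A. Sinclair and D. Zuckerman, *Optimal Speedup of Las Vegas Algorithms*, Information Processing Letters, 47 (1993), pp. 173–180.

[6] O. Mostovyi, O. A. Prokopyev and O. V. Shylo, *On Maximum Speedup Ratio of Restart Algorithm Portfolios*, INFORMS J. on Computing, 25 (2013), doi:10.1287/ijoc.1120.0497.

[7] R. Shonkwiler and E. Van Vleck, *Parallel Speed-up of Monte Carlo Methods for Global Optimization*, J. of Complexity, 10 (1994), pp. 64–95.

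[8] O. V. Shylo, T. Middelkoop and P. M. Pardalos, *Restart Strategies in Optimization: Parallel and Serial Cases*, Parallel Computing, 37 (2011), pp. 60–68.

[9] C. Truchet, F. Richoux and P. Codognet, *Prediction of Parallel Speed-ups for Las Vegas Algorithms*, arXiv:1212.4287 (2012).

[10] N. Yonezawa, *A Sufficient Condition for a Linear Speedup in Competitive Parallel Computing*, arXiv:1908.07715 (2019).
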